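# The Cost of Learning Demand and Substitution When Lost Sales Are Not Observed: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

A retailer who does not observe lost sales cannot tell whether substitute sales are low because few customers were turned away or because few of them accepted the substitute. We determine the cost of this ambiguity, up to constant factors, in the model of Chen and Plambeck (2008) with $T$ undiscounted periods. Demand is discrete and nonparametric, with probabilities of order $1/n$ over a range of order $n$. The substitution probability is unknown and bounded away from zero. For all sufficiently large $n$ and every $T\ge2$, the minimax regret is of order $nT^{1/3}+\sqrt{nT}$, for perishable and nonperishable inventory alike. It falls to order $n\log T+\sqrt T$ if lost sales are observed. It rises to order $n\sqrt T$ if substitute purchases are pooled with the substitute's own, possibly dependent, demand.

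We also find the minimax order under every degree of Hölder smoothness of demand. Without smoothness, a policy can attain the cube-root rate only by varying its inventory level, and the Bayesian myopic policy can have linear regret.

Finally, for $T\le n^3$, we extend the cube-root law to a fixed number of perishable products that substitute for one another, provided that second choices are recorded and expected profit falls quadratically away from its maximum.

*Key words:* unobserved lost sales; substitution probability; minimax regret; nonparametric demand; Bayesian inventory management

## 1. Introduction

Consider a grocer who offers a substitute whenever a new product sells out. On such days the register shows twenty substitute purchases on average. Perhaps forty customers were turned away and half accepted. Perhaps twenty-five were turned away and four-fifths accepted. The first explanation calls for more inventory than the second, yet further sales at the same inventory level may never separate them. This paper determines how much profit must be given up to find out, and how to give up no more than that order of magnitude.

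The Bayesian literature asks in which direction learning should move the inventory level. For a perishable product with censored demand, one should stock more than the myopic level (Harpaz et al. 1982, Lariviere and Porteus 1999, Ding et al. 2002). Chen and Plambeck (2008) add an unknown substitution probability. They prove that learning it lowers the optimal level when lost sales are observed. When lost sales are not observed, they show that either direction can occur, and they describe the general problem as intractable. Luo et al. (2023) study related comparisons for airline buy-up.

A second literature measures the cost of learning by regret, the profit lost relative to a manager who knows the parameters. Without substitution, and with a demand density bounded below, regret grows like $\log T$ whether or not demand is censored (Huh and Rusmevichientong 2009, Besbes and Muharremoglu 2013). In parametric Bayesian models of this kind the myopic policy loses little (Besbes et al. 2022). With unknown substitution or waiting behavior, the available guarantees are of order $\sqrt T$ or slightly larger (Chen and Chao 2020, Gao and Zhang 2022, Lim et al. 2024). Those papers treat richer systems under different assumptions. Chen and Chao (2020), the closest to ours, learn substitution by comparing sales at a high benchmark level with sales at lower levels. Wang et al. (2026) obtain identification from a parametric model with Poisson arrivals and logit choice. To our knowledge, no sharp rate that isolates the cost of an unknown substitution probability was known for nonparametric demand.

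We make three contributions. The first is the minimax regret under three kinds of sales records, shown in Table 1. Here $n$ is the scale of demand in one period.

**Table 1. Order of the Minimax Regret**

| What the manager observes | All horizons | High volume ($T\le n^2$) |
|---|---|---|
| Lost sales and substitute purchases | $n\log T+\sqrt T$ | $n\log T$ |
| Substitute purchases, but not lost sales | $nT^{1/3}+\sqrt{nT}$ | $nT^{1/3}$ |
| Only total sales of each item | $n\sqrt T$ | $n\sqrt T$ |

*Notes.* The entries hold under Assumption 1, for large $n$, with no smoothness or with at most Lipschitz smoothness. The first row adapts known arguments and serves as a benchmark. If the substitution probability is known, the second row drops to $O(n\log^2T+\sqrt T)$.

Thus, at high volume, neither censoring nor an unknown substitution probability is expensive alone, but together they cost a power of $T$. The intuition for the exponent is as follows. Using two inventory levels $k$ units apart costs about $k^2/n$ per period. A fraction of about $k/n$ of the demands fall between the two levels, and these are seen in full at the higher level and through substitution at the lower one. After $T$ periods the substitution probability therefore has squared error about $n/(kT)$, which costs $n^2/(kT)$ per period. The two costs balance at $k=nT^{-1/3}$.

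The second contribution concerns the form of good policies. The information bounds depend on the distance between inventory levels, whichever way the manager deviates. Without smoothness, a policy that settles down at the usual statistical rate has worst-case regret of order at least $n\sqrt T$, and the myopic policy can fail to learn at all. Smoothness beyond Lipschitz lowers the high-volume exponent, but no finite degree of smoothness makes it zero.

The third contribution addresses a question in the closing section of Chen and Plambeck (2008), namely what can be done with many products when customers' substitution decisions are captured. In §3 we show that the cube-root law persists under a quadratic growth condition.

Several tools are borrowed. Our two-level estimator rests on a multistep form of Lemma A1 of Chen and Plambeck (2008). The policy uses successive elimination (Even-Dar et al. 2006). Uninformative actions drive lower bounds and incomplete learning in dynamic pricing (Broder and Rusmevichientong 2012, Harrison et al. 2012), and we use them in the same way. The one-level estimator is a local polynomial estimate of a density jump, as in McCrary (2008).

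## 2. Learning with a Single Product

We first set up the model. We then solve the case of unobserved lost sales and compare it with better and worse sales records.

### 2.1. Model

There are $T\ge2$ periods, no lead time, no discounting, and no initial stock. Demands $\xi_1,\dots,\xi_T$ are i.i.d. on $\{0,1,\dots\}$, with mass function $f$ and distribution function $F$. In period $t$ the manager chooses an integer inventory level $y_t\ge0$. Each of the $(\xi_t-y_t)^+$ customers who find no stock independently accepts an always available substitute with probability $p$. Let $S_t$ be the number who accept.

The price is $r$, the unit cost is $c<r$, the shortage penalty is $q\ge0$, and the margin on the substitute is $m>0$. We put $b=r-c+q$ and assume $b>m$. A leftover unit costs $h>0$. For a perishable product, $h$ includes the purchase cost. For a nonperishable product, $h$ is the holding cost, $y_t\ge(y_{t-1}-\xi_{t-1})^+$, and final stock is returned at cost. In both cases, expected total profit is $T(r-c)E\xi-E\sum_tG(y_t)$, where

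$$G(y)=hE(y-\xi)^++(b-mp)E(\xi-y)^+ .$$

Define the critical fractile $\kappa(p)=(b-mp)/(h+b-mp)$ and let $\gamma(y)=F(y)-\kappa(p)$, with $F(-1)=0$. Then

$$G(y+1)-G(y)=(h+b-mp)\gamma(y).\tag{1}$$

An informed manager therefore stocks $y^*=\min\{y:\gamma(y)\ge0\}$ in every period. The *regret* of a possibly randomized policy is $E\sum_t\Delta(y_t)$, where $\Delta(y)=G(y)-G(y^*)$. Note that $\kappa'$ is negative, bounded, and bounded away from zero on $[0,1]$.

**2.1.1. Sales Records.** We consider three cases.

- *Observed lost sales (O).* The manager sees $\xi_t$ and $S_t$.
- *Unobserved lost sales (U).* The manager sees $X_t=\min(\xi_t,y_t)+S_t$, which determines both summands.
- *Pooled sales (P).* The manager sees $\min(\xi_t,y_t)$ and $W_t+S_t$, where $W_t$ is the substitute's own integer demand. The pairs $(\xi_t,W_t)$ are i.i.d. with an unknown joint law. The profit from $W_t$ does not depend on the policy.

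Cases O and U are those of Chen and Plambeck (2008).

**2.1.2. The Class of Instances.** The manager knows $T$, the costs, an integer $n$, and constants $K\ge1$ and $\beta\ge0$.

**Assumption 1.** *We have $p\ge1/K$, $y^*\le n$, $E\xi^2\le Kn^2$, and*

$$f(x)\le K/n\quad\text{for all }x,\qquad f(x)\ge1/(Kn)\quad\text{for }0\le x\le2n.\tag{2}$$

*In case P, also $EW^2\le Kn^2$. If $\beta>0$, let $d=\lceil\beta\rceil-1$. Then $nf(x)=\varphi(x/n)$ for a function $\varphi$ on $[0,\infty)$ with $|\varphi^{(d)}(v)-\varphi^{(d)}(v')|\le K|v-v'|^{\beta-d}$. If $\beta=0$, no smoothness is required.*

Let $\mathcal R^O$, $\mathcal R^U$, and $\mathcal R^P$ be the minimax regrets over these instances. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide constants that depend only on the costs, $K$, and $\beta$. Within each proof, $\eta$ is a sufficiently small constant and $A$ a sufficiently large one. *Throughout, $K\ge K_0$ and $n\ge n_0$*, where $K_0$ depends on the costs and $\beta$, and $n_0$ may also depend on $K$. These two conditions make the class wide enough for the lower bounds.

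Each lower bound below holds on average over a prior. Hence the same rates describe the regret of the Bayesian optimal policy under the least favorable prior.

Put $\rho(\varepsilon)=\varepsilon(1+n\varepsilon)$. Call a level $y\le2n$ *$\varepsilon$-good* if $\gamma(y-1)\le\varepsilon$ and $\gamma(y)\ge-\varepsilon$. Proofs of lemmas and propositions are in the appendix.

**Lemma 1.** *(a) If $y$ is $\varepsilon$-good, then $|y-y^*|\lesssim1+n\varepsilon$ and $\Delta(y)\lesssim\rho(\varepsilon)$.*

*(b) If $\gamma(y-1)\ge\varepsilon$ or $\gamma(y)\le-\varepsilon$, then $\Delta(y)\gtrsim\rho(\varepsilon)$.*

*(c) For all $y\ge0$ and $0<\varepsilon\le1/K$,*
$$|y-y^*|\lesssim1+n\varepsilon+\Delta(y)/\varepsilon\qquad\text{and}\qquad\min(|y-y^*|,n)^2\lesssim1+n\Delta(y).$$

For two instances, let $P_1^y$ and $P_2^y$ be the laws of one period's observation at level $y$. Let $H^2(y)=1-\sum_x\sqrt{P_1^y(x)P_2^y(x)}$ be their squared Hellinger distance. The distance $H$ is a metric, it does not increase under a common randomization, and its square is at most the Kullback–Leibler divergence. The next lemma is a simple form of the known subadditivity of $H^2$ (see Foster et al. 2021).

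**Lemma 2.** *If a policy satisfies $E_1\sum_tH^2(y_t)\le1/128$, then every event in its history has probabilities under the two instances that differ by at most $1/2$.*

### 2.2. Unobserved Lost-Sales Case

We begin with two estimators of $p$. The first compares two inventory levels and needs no smoothness.

**Proposition 1.** *Suppose that (2) holds and $p\ge1/K$. Let $0\le l<u\le2n$ and $k=u-l$. From $N$ periods at each of $l$ and $u$, one can compute $\hat p\in[0,1]$ such that, for all $\varepsilon>0$,*
$$\Pr(|\hat p-p|>\varepsilon)\lesssim\frac{n}{Nk\varepsilon^2}.$$

The second uses one level. For smooth demand, the mass function of sales jumps by a factor of about $1/p$ at the inventory level.

**Proposition 2.** *Let $\beta>1$. There is a constant $\eta_1\in(0,1)$ with the following property. If $0<\varepsilon\le1$, $\lfloor\eta_1n\varepsilon^{1/\beta}\rfloor>d$, and $y^*\le u\le2n$, then $O(\varepsilon^{-2-1/\beta})$ periods at level $u$ yield $\hat p\in[0,1]$ with $\Pr(|\hat p-p|>\varepsilon)\le1/4$.*

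For the converse, let $y_0=\lfloor n/2\rfloor$, and let $f_1(x)=(1-a)a^x$ be the geometric law with $a^{y_0}=1-\kappa(1/2)$. Thus $F_1(y_0-1)=\kappa(1/2)$.

**Proposition 3.** *There is a constant $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, let $p_1,p_2\in[1/2-\varepsilon,1/2+\varepsilon]$, and let $w\in\{1,\dots,n\}$. If $\beta>0$, suppose that $w\ge n\varepsilon^{1/\beta}$. Then there is a law $f_2$, equal to $f_1$ below $y_0$, such that $(f_1,p_1)$ and $(f_2,p_2)$ satisfy Assumption 1 and, for every $y\ge0$,*
$$H^2(y)\lesssim\varepsilon^2\,\frac{|y-y_0|+w-1}{n}.\tag{3}$$

When $w=1$, the two instances generate exactly the same sales distribution at $y_0$. Information grows at most linearly with the distance from $y_0$, whereas cost grows quadratically. This leads to our main result.

**Theorem 1.** *Suppose that lost sales are not observed and Assumption 1 holds. Let $\alpha=\max(\beta,1)$ and*
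$$\varepsilon_*=\min\big\{T^{-\alpha/(2\alpha+1)},\ \sqrt{n/T}\big\}.$$
*For both perishable and nonperishable inventory,*
$$\mathcal R^U\asymp T\varepsilon_*(1+n\varepsilon_*).$$
*In particular, $\mathcal R^U\asymp nT^{1/3}+\sqrt{nT}$ if $0\le\beta\le1$. If $\beta>1$ and $T\le n^{2+1/\beta}$, then $\mathcal R^U\asymp nT^{1/(2\beta+1)}$.*

**Proof.** Define
$$N(\varepsilon)=\varepsilon^{-2}\min(\varepsilon^{-1/\alpha},n),$$
so that $N(\varepsilon_*)=T$. The two special cases follow from the general formula by substitution.

*Step 1: The policy.* Let $\varepsilon_j=2^{-j}$, and let $J$ be the first index with $\varepsilon_J\le\varepsilon_*$. Stage $j=1,\dots,J$ starts with an integer interval $[l_j,u_j]$, where $[l_1,u_1]=[0,n]$. If $l_j=u_j$, hold that level until the end. Otherwise, put
$$\bar u_j=u_j+\lfloor n\varepsilon_j\rfloor,\qquad N_j=\lceil A(J-j+1)N(\varepsilon_j)\rceil .$$
Stock $\bar u_j$ for $N_j$ periods and then $l_j$ for $N_j$ periods.

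For $y<u_j$, let $\hat F(y)$ be the fraction of periods at $\bar u_j$ with sales at most $y$. Compute $\hat p$ as in Step 2, and set $\hat\gamma=\hat F-\kappa(\hat p)$. The next interval is given by
$$l_{j+1}=\min\{y\in[l_j,u_j]:y=u_j\text{ or }\hat\gamma(y)\ge-\varepsilon_j/2\},$$
$$u_{j+1}=\max\{y\in[l_j,u_j]:y=l_j\text{ or }\hat\gamma(y-1)\le\varepsilon_j/2\}.$$
If $l_{j+1}>l_j$, then $\hat\gamma(l_{j+1}-1)<0$, so $l_{j+1}\le u_{j+1}$ in all cases. After stage $J$, hold $l_{J+1}$. The policy stops when the horizon ends.

The only downward move in stage $j$ is from $\bar u_j$ to $l_j$. For a nonperishable product, order nothing until $l_j$ is feasible, and discard the data from the waiting periods. The levels in those periods lie in $[l_j,\bar u_j]$. By (2), $\Pr(\xi>n)\ge1/K$, so the expected wait is at most $2K$ periods.

*Step 2: Accuracy.* Say that stage $j$ *succeeds* if $|\hat\gamma-\gamma|\le\varepsilon_j/2$ on $[l_j,u_j-1]$. Suppose that $y^*\in[l_j,u_j]$. Choose $\eta$ so that an error of $\eta\varepsilon_j$ in $p$ changes $\kappa$ by at most $\varepsilon_j/4$.

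The two levels are at least $(1+n\varepsilon_j)/2$ apart. By Proposition 1, $O(\varepsilon_j^{-2}\min(\varepsilon_j^{-1},n))$ periods at each level estimate $p$ within $\eta\varepsilon_j$ with probability at least $3/4$. This is $O(N(\varepsilon_j))$ when $\beta\le1$. When $\beta>1$, use Proposition 2 at $\bar u_j$ if its condition on the accuracy $\eta\varepsilon_j$ holds. If that condition fails, then $\varepsilon_j^{-1/\beta}\gtrsim n$, and Proposition 1 suffices. In every case $O(N(\varepsilon_j))$ periods are enough. (Set an undefined estimate to zero.)

Let $\hat p$ be the median of such estimates over a large constant multiple of $J-j+1$ disjoint blocks. Apply Hoeffding's inequality to the median. Apply to $\hat F$ the Dvoretzky–Kiefer–Wolfowitz bound, which says that an empirical distribution function from $N$ draws has uniform error above $e$ with probability at most $2\exp(-2Ne^2)$ (Massart 1990). For large $A$, stage $j$ then fails with conditional probability at most $8^{j-J-1}$.

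*Step 3: Regret.* We claim that if stages $1,\dots,j-1$ succeed, then $[l_j,u_j]$ contains $y^*$ and consists of $2\varepsilon_j$-good levels. This is clear for $j=1$. Suppose that it holds for $j$ and stage $j$ succeeds.

Because $\gamma(y^*-1)<0\le\gamma(y^*)$, the update retains $y^*$. A retained $y<y^*$ has $l_{j+1}<u_j$, so $\gamma(y)\ge\gamma(l_{j+1})\ge-\varepsilon_j$. Likewise, a retained $y>y^*$ has $\gamma(y-1)\le\gamma(u_{j+1}-1)\le\varepsilon_j$. This proves the claim.

By (2), every level in $[l_j,\bar u_j]$ is then $(K+2)\varepsilon_j$-good, and by Lemma 1(a) it costs $O(\rho(\varepsilon_j))$. These intervals are nested, so the same bound applies to all later periods, even if stage $j$ fails. Splitting on the first failure, the regret is at most a constant times
$$\sum_{j\le J}(J-j+1)N(\varepsilon_j)\rho(\varepsilon_j)+\sum_{j\le J}8^{j-J}\,T\rho(\varepsilon_j)+T\rho(\varepsilon_J).\tag{4}$$

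Since $\rho(\varepsilon_j)\le4^{J-j}\rho(\varepsilon_J)$, the second sum is $O(T\rho(\varepsilon_J))$. For the first, note that
$$N(\varepsilon)\rho(\varepsilon)\asymp\min(\varepsilon^{-1/\alpha},n)\max(n,1/\varepsilon).$$
The right side equals $n\varepsilon^{-1/\alpha}$ for $\varepsilon\ge1/n$, and it at least doubles when $\varepsilon\le1/n$ is halved. Hence
$$N(\varepsilon_j)\rho(\varepsilon_j)\lesssim2^{-(J-j)/\alpha}N(\varepsilon_J)\rho(\varepsilon_J).$$
Finally, $\varepsilon_*/2<\varepsilon_J\le\varepsilon_*$ gives $N(\varepsilon_J)\lesssim T$. Thus (4) is $O(T\rho(\varepsilon_*))$.

*Step 4: Lower bound.* Nonperishability only restricts the policy, so we allow arbitrary levels. Apply Proposition 3 with
$$\varepsilon=\eta\varepsilon_*,\qquad p_1=\tfrac12-\varepsilon,\qquad p_2=\tfrac12+\varepsilon,\qquad w=\lceil n\varepsilon^{1/\alpha}\rceil .$$
Subscripts will refer to the two instances. Both have $F(y_0-1)=\kappa(1/2)$, so $-\gamma_1(y_0-1)\asymp\varepsilon\asymp\gamma_2(y_0-1)$. Lemma 1(a) and (b) give
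$$\Delta_1(y)\gtrsim\rho(\varepsilon)\ \ (y<y_0),\qquad\Delta_2(y)\gtrsim\rho(\varepsilon)\ \ (y\ge y_0),\qquad|y_0-y_1^*|\lesssim1+n\varepsilon.\tag{5}$$

Let $R_1$ and $R_2$ be the regrets of any policy. If $R_1>T\rho(\varepsilon)$, we are done. Otherwise, Lemma 1(c) gives $E_1\sum_t|y_t-y_0|\lesssim T(1+n\varepsilon)$. By (3),
$$E_1\sum_tH^2(y_t)\lesssim T\varepsilon^2\Big(\frac1n+\varepsilon^{1/\alpha}\Big)\le\frac{2T}{N(\varepsilon)}\le2\eta^2.$$
For small $\eta$, Lemma 2 yields $\Pr_1(y_t<y_0)+\Pr_2(y_t\ge y_0)\ge1/2$ for every $t$. By (5), $R_1+R_2\gtrsim T\rho(\varepsilon)\gtrsim T\rho(\varepsilon_*)$. □

**Remark 1.** If $p$ is known, run the same policy with $N(\varepsilon)=\varepsilon^{-2}$ and $\varepsilon_*=T^{-1/2}$. Then (4) is $O(n\log^2T+\sqrt T)$.

Theorem 1 has a simple reading when $\beta\le1$. The useful separation between inventory levels, $nT^{-1/3}$, shrinks to one unit at $T=n^3$. Beyond that horizon the manager is choosing between adjacent integers. The exponent returns to $1/2$, and the regret exceeds the observed lost-sales benchmark by a factor of order $\sqrt n$.

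**2.2.1. Inventory Variation and the Myopic Policy.** The next result shows that the variation in Step 1 is necessary. Note that $y_0$ is an optimal level for the geometric instance $(f_1,1/2)$.

**Proposition 4.** *Let $\beta=0$, and suppose that lost sales are not observed. There is a constant $\eta_2>0$ such that every policy with worst-case regret $R\le\eta_2nT$ satisfies, on the instance $(f_1,1/2)$,*
$$\frac1T\,E\sum_t|y_t-y_0|\gtrsim\frac{n^2}{R}.$$

A policy with regret $O(nT^{1/3})$ must therefore keep an average distance of order at least $nT^{-1/3}$ from the optimum, even on this well-behaved instance. A policy whose average distance there is $O(n/\sqrt T)$, the usual rate for estimating a quantile, has worst-case regret of order at least $n\sqrt T$.

The Bayesian myopic policy minimizes the posterior mean of $G$ in each period. It need not vary its level at all.

**Proposition 5.** *Let $\beta=0$, and suppose that lost sales are not observed. There is a joint prior on two instances under which, for every $T$, the myopic policy has expected regret $\gtrsim nT$. The Bayesian optimal policy has expected regret $O(nT^{1/3}+\sqrt{nT})$.*

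### 2.3. Observed Lost Sales and Pooled Sales

We now change the sales records and keep the class of instances fixed. The observed case follows the line of argument of Besbes and Muharremoglu (2013).

**Theorem 2.** *Under Assumption 1, for every $\beta\ge0$ and for both perishable and nonperishable inventory, $\mathcal R^O\asymp n\log T+\sqrt T$.*

**Proof.** Before period $t\ge2$, let $\hat F$ be the empirical demand distribution. Let $\hat p$ average $S_s/(\xi_s-y_s)$ over earlier periods with $\xi_s>n$, with $\hat p=0$ if there are none. The target $\hat y_t$ is the smaller of $n$ and the $\kappa(\hat p)$-quantile of $\hat F$, and $\hat y_1=0$. Stock the larger of $\hat y_t$ and the inventory carried over.

The sum of the centered ratios is a martingale with second moment at most $t$. Except with probability $O(1/t)$, the number of ratios is at least $(t-1)/(2K)$. Hence the error $e_t=\sup|\hat F-F|+|\kappa(\hat p)-\kappa(p)|$ satisfies $Ee_t^2\lesssim1/t$. The target is $e_t$-good, so $E\Delta(\hat y_t)\lesssim t^{-1/2}+n/t$.

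If $y_t>\hat y_t$, let $s<t$ be the last period with $y_s=\hat y_s$. Then $\hat y_t<y_t\le\hat y_s$, and $\xi_s,\dots,\xi_{t-1}\le n$. By convexity of $G$,
$$E\Delta(y_t)\le E\Delta(\hat y_t)+\sum_{s<t}(1-1/K)^{t-s}E\Delta(\hat y_s).$$
Summing gives the upper bound.

For the lower bound, fix $p=1/2$ and $\lambda_0=-\log(1-\kappa(1/2))$. Let $\Pr(\xi\ge x)=e^{-\lambda x/n}$, with $\lambda\in[\lambda_0,3\lambda_0]$. These instances satisfy Assumption 1, and $|y^*-n\lambda_0/\lambda|\le1$. Each period has Fisher information $O(1)$ about $\lambda$, at any inventory level.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes squared error for a smooth function $\theta(\lambda)$ below by $(E\theta')^2$ divided by the sum of the expected sample information and the prior information. For a fixed smooth prior vanishing at the endpoints, it gives
$$E\big(\min(y_t,n)-n\lambda_0/\lambda\big)^2\gtrsim n^2/t.$$
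By Lemma 1(c), $E\Delta(y_t)\gtrsim n/t$ for $t\le\eta n^2$. Thus $\mathcal R^O\gtrsim n\log\min(T,\eta n^2)$.

Next, take two members of this family with $F(y_0-1)=\kappa(1/2)\mp\varepsilon$, where $\varepsilon=\eta/\sqrt T$. They satisfy (5) and $H^2(y)\lesssim\varepsilon^2$. Lemma 2 gives $\mathcal R^O\gtrsim\sqrt T$. Since $n\log(T/(\eta n^2))\lesssim\sqrt T$, the two lower bounds combine to give the result. □

With pooled sales, the substitute's own demand hides the few customers who fall between two nearby inventory levels.

**Theorem 3.** *Under Assumption 1, with $W$ allowed to depend on $\xi$, we have $\mathcal R^P\asymp n\sqrt T$ for every $\beta\ge0$ and for both perishable and nonperishable inventory. The lower bound holds even if $f$ is known.*

**Proof.** Redefine
$$N(\varepsilon)=\varepsilon^{-2}\min(\varepsilon^{-1},n)^2,\qquad\varepsilon_*=\min\{T^{-1/4},n/\sqrt T\}.$$
Then $N(\varepsilon_*)=T$ and $T\rho(\varepsilon_*)\asymp n\sqrt T$.

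Consider levels $l<u\le3n/2$, with $k=u-l$. Mean pooled sales at $l$ exceed those at $u$ by $p\Lambda$, where
$$\Lambda=E[\min(\xi,u)-\min(\xi,l)]\ge k/(2K).$$
From $N$ periods at each level, sample means estimate both $p\Lambda$ and $\Lambda$ with variance $O(n^2/N)$. Their ratio, truncated to $[0,1]$, is within $\varepsilon$ of $p$ with probability at least $3/4$ once $N\ge An^2/(k\varepsilon)^2$. For $k\gtrsim1+n\varepsilon$, this requires $O(N(\varepsilon))$ periods. Also, $N(\varepsilon)\rho(\varepsilon)\asymp\min(\varepsilon^{-1},n)^2\max(n,1/\varepsilon)$, which at least doubles when $\varepsilon$ is halved. Steps 1–3 of Theorem 1 now give the upper bound.

For the lower bound, let both instances have demand law $f_1$. Take $\varepsilon=\eta\varepsilon_*$, $p_1=1/2-\varepsilon$, and $p_2=1/2+\varepsilon$, so that (5) holds. Let $W_0$ be independent of $\xi$, with mass function $g(x)\propto\min(x,2n-x)^2$ on $\{0,\dots,2n\}$. In instance $i$, set
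$$W=W_0+\mathrm{Bin}\big((\xi-y_0)^+,\,p_{3-i}\big).$$

Condition on $\xi$, and let $D=|(\xi-y)^+-(\xi-y_0)^+|\le\min(|y-y_0|,\xi)$. Pooled sales at level $y$ are then the sum of two independent parts. One part has the same law in both instances. The other is $W_0+\mathrm{Bin}(D,p_1)$ in one instance and $W_0+\mathrm{Bin}(D,p_2)$ in the other.

For $D=1$, because $p_1+p_2=1$, the squared Hellinger distance between the latter parts is at most
$$2\varepsilon^2\sum_x\frac{(g(x)-g(x-1))^2}{g(x)+g(x-1)}\le4\varepsilon^2\sum_x\big(\sqrt{g(x)}-\sqrt{g(x-1)}\big)^2\lesssim\frac{\varepsilon^2}{n^2}.$$
For general $D$, change one trial at a time and use the triangle inequality to obtain $O(D^2\varepsilon^2/n^2)$. Revealing $\xi$ can only increase the distance. Therefore, by Lemma 1(c) and (5),
$$H^2(y)\lesssim\frac{\varepsilon^2}{n^2}\min(|y-y_0|,n)^2\lesssim\frac{\varepsilon^2}{n^2}\big[(1+n\varepsilon)^2+n\Delta_1(y)\big].$$
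If $R_1\le T\rho(\varepsilon)$, then $E_1\sum_tH^2(y_t)\lesssim T\varepsilon^2(1/n+\varepsilon)^2\lesssim T/N(\varepsilon)\le\eta^2$. We conclude as in Step 4 of Theorem 1. □

## 3. Learning with Several Substitutable Products

In this section, $M$ perishable products substitute for one another, in a discrete version of the centralized model of Netessine and Rudi (2003). Demand vectors are i.i.d. across periods and may be dependent across products. A customer who finds product $i$ sold out independently names a second choice $i'\in\{0,1,\dots,M\}\setminus\{i\}$ with probability $p_{ii'}$. She leaves unobserved with probability $1-p_i$, where $p_i=\sum_{i'}p_{ii'}$. Item $0$ is always available. First choices have priority, and an unfilled second choice is lost.

Let $S_{ii'}$ count the second choices. The manager observes $\min(\xi_i,y_i)$ and all the $S_{ii'}$, whether or not they are filled. The expected profit in a period is
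$$\Pi(y)=E\sum_{i=1}^M\Big[r_i\min\Big(y_i,\ \xi_i+\sum_{i'}S_{i'i}\Big)-c_iy_i-q_i(\xi_i-y_i)^++mS_{i0}\Big],$$
where $r_i>c_i>0$, $q_i\ge0$, and $r_i-c_i+q_i>m>0$. Regret is measured against $T\max_y\Pi(y)$. Constants, including $K_0$ and $n_0$, may now depend on $M$, and $\|\cdot\|$ is the maximum norm.

**Assumption 2.** *Each marginal demand law satisfies (2) and $E\xi_i^2\le Kn^2$, and each $p_i\ge1/K$. The function $\Pi$ has a maximizer $y^*\in\{0,\dots,n\}^M$ such that, on $\{0,\dots,2n\}^M$,*
$$\frac{[(\|y-y^*\|-K)^+]^2}{Kn}\le\Pi(y^*)-\Pi(y)\le\frac{K(1+\|y-y^*\|)^2}{n}.\tag{6}$$

Concavity of $\Pi$ is not required.

**Theorem 4.** *Under Assumption 2, for $2\le T\le n^3$, the minimax regret is of order $nT^{1/3}$.*

**Proof.** Let $\varepsilon_j=2^{-j}$, and let $J$ be the last index with $\varepsilon_J\ge AT^{-1/3}$. Then $n\varepsilon_j\ge A$ for all $j\le J$. If there is no such $J\ge1$, then $T=O(1)$ and stocking nothing suffices, by (6).

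Stage $j$ starts with an integer box $B_j$ whose sides are at most $2n\varepsilon_j$, where $B_1=\{0,\dots,n\}^M$. Let $l$ be its lower corner, $k=\lceil2n\varepsilon_j\rceil$, and $u=l+(k,\dots,k)$. Run three blocks of $N_j=\lceil A'(J-j+1)\varepsilon_j^{-3}\rceil$ periods, at $l$, $u$, and $u$. We choose $\eta$ small and then $A$ and $A'$ large.

*Estimating substitution.* The quantity $\min(\xi_i,y_i)+\sum_{i'}S_{ii'}$ is a case U observation with substitution probability $p_i$. Proposition 1 and medians therefore estimate $p_i$ from the first two blocks. In each period at $l$, some customer of product $i$ names a second choice with probability at least $K^{-2}$. A randomly selected such customer names $i'$ with probability $p_{ii'}/p_i$. Multiplying the resulting empirical shares by $\hat p_i$ gives valid probabilities $\hat p_{ii'}$. Except with probability $8^{j-J-1}$, all their errors are at most $\eta\varepsilon_j$.

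*Comparing levels.* Choose a grid in $B_j$ that comes within $\eta n\varepsilon_j$ of every point of $B_j$ and whose size depends only on $\eta$ and $M$. For each grid point $y$, replay each period of the third block as follows. Turn away a further $(\min(\xi_i,u_i)-y_i)^+$ customers of product $i$, draw their decisions from $\hat p$, and add their second choices to the recorded ones.

The replayed profit at $y$ minus the actual profit at $u$ is computable from the observations and is $O(k)$ in absolute value. Its mean would be $\Pi(y)-\Pi(u)$ if $\hat p=p$. Coupling the at most $Mk$ simulated customers shows that the bias is $O(k\eta\varepsilon_j)$. By Hoeffding's inequality, except with a further probability $8^{j-J-1}$, all the averaged differences are accurate within $O(\eta n\varepsilon_j^2)$.

Let $\hat y$ be the grid point with the largest average. If $y^*\in B_j$ and the estimates are accurate, the upper bound in (6), applied to the grid point nearest $y^*$, gives
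$$\Pi(y^*)-\Pi(\hat y)\lesssim1/n+\eta n\varepsilon_j^2.$$
The lower bound in (6) then gives $\|\hat y-y^*\|\lesssim1+\sqrt\eta\,n\varepsilon_j$. The hidden constants here do not depend on $\eta$ or $A$, so we may ensure that $\|\hat y-y^*\|\le n\varepsilon_j/2$. Let $B_{j+1}$ consist of the points of $B_j$ within $n\varepsilon_j/2$ of $\hat y$. After stage $J$, hold any point of $B_{J+1}$.

*Regret.* If $y^*\in B_j$, every level used from stage $j$ onward costs $O(n\varepsilon_j^2)$. As in (4), the regret is at most a constant times
$$\sum_{j\le J}(J-j+1)\frac n{\varepsilon_j}+\sum_{j\le J}8^{j-J}Tn\varepsilon_j^2+Tn\varepsilon_J^2\lesssim nT^{1/3}.$$

*Lower bound.* Let demands be independent, and let item $0$ be the only second choice. Give product 1 one of the two instances from Step 4 of Theorem 1, with $\beta=0$. Give every other product the fixed instance $(f_1,1/2)$ built from its own costs.

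The profit separates by product. By (1) and (2), each product's loss lies between constant multiples of $[(|y_i-y_i^*|-1)^+]^2/n$ and $(1+|y_i-y_i^*|)^2/n$. Hence (6) holds for $K\ge K_0$. The other products supply only independent randomization, so the lower bound of Theorem 1 applies. □

## 4. Concluding Remarks

Chen and Plambeck (2008) showed that, with unobserved lost sales, learning about demand and learning about substitution can pull the inventory level in opposite directions. Our results quantify that conflict. For high-volume products satisfying Assumption 1 with at most Lipschitz smoothness, it raises the cost of learning from $n\log T$ to $nT^{1/3}$. That rate is attained by using a higher and a lower level in turn while the gap between them shrinks.

The results also put a value on better records. At high volume, marking which purchases are substitutions lowers the regret from $n\sqrt T$ to $nT^{1/3}$. Counting the customers who leave lowers it to $n\log T$.

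Several questions remain open. We have determined rates, but not leading constants. The lower bound for pooled sales uses dependence between the two demands, and we do not know whether independence would improve the rate. Theorem 4 does not cover nonperishable products, horizons beyond $n^3$, or profit functions with several distant maximizers.

## Appendix

**Proof of Lemma 1.** Recall that $\gamma(y^*-1)<0\le\gamma(y^*)$ and $\gamma(x)-\gamma(x-1)=f(x)$. The factor $h+b-mp$ in (1) lies in $[h,h+b]$.

(a) By (2), $(|y-y^*|-1)/(Kn)\le\varepsilon$. Each step from $y^*$ to $y$ costs at most $(h+b)\varepsilon$.

(b) Moving from $y$ toward $y^*$, the value of $|\gamma|$ starts at $\varepsilon$ or more and falls by at most $K/n$ per step. Hence
$$\Delta(y)\ge h\sum_{i\ge0}(\varepsilon-Ki/n)^+\gtrsim\rho(\varepsilon).$$

(c) Since $y^*+\lceil Kn\varepsilon\rceil\le2n$, (2) gives $|\gamma(x)|\ge\varepsilon$ whenever $|x-y^*|>\lceil Kn\varepsilon\rceil$. Every step beyond that distance costs at least $h\varepsilon$, which proves the first bound. For the second, put $e=\sqrt{1+n\Delta(y)}/n$. If $e\le1/K$, use the first bound with $\varepsilon=e$. Otherwise $n^2\le K^2(1+n\Delta(y))$. □

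**Proof of Lemma 2.** Include the policy's random seed in the history. Stop the experiment just before the observation that would take $\sum_tH^2(y_t)$ above $1/32$.

If the unused part of this budget is $B$, the remaining observations have Hellinger affinity (one minus squared distance) at least $1-B$. This follows by backward induction from $(1-H^2)(1-B+H^2)\ge1-B$. The two stopped experiments are therefore within total variation $\sqrt{2/32}=1/4$.

By Markov's inequality, stopping has probability at most $1/4$ under instance 1. For any event $\mathcal E$,
$$\Pr\nolimits_1(\mathcal E)\le\Pr\nolimits_1(\mathcal E,\text{ no stop})+\tfrac14\le\Pr\nolimits_2(\mathcal E)+\tfrac12.$$
Apply this also to the complement of $\mathcal E$. □

For the next two proofs, write $X^y$ for sales at level $y$. Let $\tau_i$ be the number of Bernoulli($p$) trials needed for $i$ successes. For $i\ge1$,
$$\Pr(X^y=y+i-1)=\sum_{z\ge i-1}\binom z{i-1}p^{i-1}(1-p)^{z-i+1}f(y+z)=\frac1p\,Ef(y-1+\tau_i).\tag{7}$$
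Also, $\Pr(X^y=x)=f(x)$ for $x<y$. Thus every value of $X^y$ has probability at most $K^2/n$.

**Proof of Proposition 1.** For $\theta\in[0,1]$, replay an observation $x$ from level $u$ by setting
$$R_\theta(x)=\begin{cases}x,&x<l,\\ l+\mathrm{Bin}(\min(x,u)-l,\theta)+(x-u)^+,&x\ge l.\end{cases}$$
The binomial term represents the customers who were served at $u$ but would have been turned away at $l$. Hence $R_p(X^u)$ has the law of $X^l$.

Let $\psi(x)=(u-x)\mathbf 1\{l\le x\le u\}$ and $\Psi_\theta(x)=E\psi(R_\theta(x))$. Then $\Psi_\theta(x)$ is nonincreasing in $\theta$, lies in $[0,k]$, and vanishes unless $l\le x<u+k$. For $l\le x\le u$, it equals $k-\theta(x-l)$, and $\Pr(X^u=x)\ge f(x)$. Therefore the function
$$Z(\theta)=E\Psi_\theta(X^u)-E\psi(X^l)$$
satisfies $Z(p)=0$ and, for $\theta<\theta'$,
$$Z(\theta)-Z(\theta')\ge(\theta'-\theta)\sum_{x=l}^u(x-l)f(x)\ge(\theta'-\theta)\frac{k^2}{2Kn}.$$

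Let $\hat Z$ replace the two expectations by sample means. It is nonincreasing in $\theta$. By the bound following (7), $\mathrm{Var}\,\hat Z(\theta)\le3K^2k^3/(nN)$.

Define $\hat p=\sup\{\theta\in[0,1]:\hat Z(\theta)\ge0\}$, with $\hat p=0$ if the set is empty. The event $\hat p>p+\varepsilon$ implies $\hat Z(p+\varepsilon)\ge0$. The event $\hat p<p-\varepsilon$ implies $\hat Z(p-\varepsilon)<0$. By Chebyshev's inequality, each has probability at most $12K^4n/(Nk\varepsilon^2)$. □

**Proof of Proposition 2.** Let $w=\lfloor\eta_1n\varepsilon^{1/\beta}\rfloor>d$. By (2), $u\ge y^*\ge\kappa(1)n/K-1$. Taking $\eta_1\le\kappa(1)/(3K)$ thus ensures $w\le u-1$.

There are weights $\omega_1,\dots,\omega_w$ with $|\omega_i|\lesssim1/w$ such that $\sum_i\omega_iQ(i)=Q(0)$ for every polynomial $Q$ of degree at most $d$. To see this, let $v_i=(1,i/w,\dots,(i/w)^d)^\top$ and $\Gamma_w=w^{-1}\sum_iv_iv_i^\top$. Take $\omega_i$ to be the first coordinate of $\Gamma_w^{-1}v_i/w$. The matrices $\Gamma_w$ are positive definite for $w>d$ and converge to the Hilbert matrix, so their inverses are uniformly bounded.

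Now let $Q$ be the degree-$d$ Taylor polynomial at zero of $x\mapsto\varphi((u-1+x)/n)$. Then $Q(0)\in[1/K,K]$, and
$$|nf(u-1+x)-Q(x)|\le K(|x|/n)^\beta\qquad\text{for integers }x\ge1-u.$$
Define
$$I_-=n\sum_i\omega_i\Pr(X^u=u-1-i),\qquad I_+=n\sum_i\omega_i\Pr(X^u=u+i-1).$$
The choice of weights gives $I_-=Q(0)+O((w/n)^\beta)$.

The cumulants of $\tau_i$ are proportional to $i$. Hence $EQ(\tau_i)$ is a polynomial in $i$ of degree at most $d$, with value $Q(0)$ at $i=0$. By Minkowski's inequality, $E\tau_i^\beta\lesssim i^\beta$. Equation (7) therefore gives $pI_+=Q(0)+O((w/n)^\beta)$.

Both remainders are $O(\eta_1^\beta\varepsilon)$, with constants independent of $\eta_1$. For small $\eta_1$, we obtain $I_+\ge1/(2K)$ and $|I_-/I_+-p|\le\varepsilon/2$.

Replace the probabilities in $I_\pm$ by frequencies from $N$ periods. Each estimate has variance $O(n/(wN))=O(\varepsilon^{-1/\beta}/N)$. For $N\ge A\varepsilon^{-2-1/\beta}$, Chebyshev's inequality shows that their ratio, truncated to $[0,1]$, has the required accuracy. □

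**Proof of Proposition 3.** *Construction.* The mean of $f_1$ is $\mu=a/(1-a)\asymp n$. Put
$$\mu'=\mu p_1/p_2,\qquad a'=\frac{\mu'}{1+\mu'},\qquad g(x)=a^{y_0}(1-a')(a')^{x-y_0}.$$
Then $nf_1(x)=Be^{-\lambda x/n}$ and $ng(x)=B'e^{-\lambda'x/n}$, where $B,\lambda\asymp1$ and the ratios $B'/B$ and $\lambda'/\lambda$ are $1+O(\varepsilon)$.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Set $\chi_x=\chi((x-y_0+1)/w)$ and
$$f_2(x)=(1-\chi_x)f_1(x)+\chi_x\zeta g(x),\qquad\zeta=\frac{\sum_x\chi_xf_1(x)}{\sum_x\chi_xg(x)}=1+O(\varepsilon).$$
This is a probability mass function. It equals $f_1$ below $y_0$ and is proportional to $g$ from $y'=y_0+w-1$ onward. Moreover, $f_2/f_1=1+O(\varepsilon)$ on $[0,2n]$, and $\sum_x|f_2(x)-f_1(x)|=O(\varepsilon)$.

*Membership.* The bounds (2) and the moment bound follow from these formulas. Since $F_1(n)\ge1-(1-\kappa(1/2))^2$ exceeds $\kappa(1/2)$ by a constant, both optimal levels are at most $n$ for small $\varepsilon_0$.

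Each derivative of $Be^{-\lambda v}$ is bounded on $[0,\infty)$. As a function of $v=x/n$, the $i$th derivative of $n(f_2-f_1)$ is $O(\varepsilon(n/w)^i)$. When $\beta>0$, interpolating between $i=d$ and $i=d+1$ bounds the Hölder constant of $n(f_2-f_1)$ by $O(\varepsilon(n/w)^\beta)=O(1)$. None of these constants depends on $K$, so Assumption 1 holds for $K\ge K_0$.

*Information.* Call $\Pr(Y>x)/\Pr(Y=x)$ the *odds* of a variable $Y$ at $x$. Its hazard rate is then $1/(1+\text{odds})$. A geometric law with mean $o$ has constant odds $o$, and retaining each unit with probability $p$ gives a geometric law with mean $po$. The odds of $f_2$ equal $\mu$ below $y_0$, equal $\mu'$ from $y'$ onward, and are $\mu(1+O(\varepsilon))$ everywhere.

For $x<y$, sales at level $y$ have the same odds as demand. For $x\ge y$, assign acceptance decisions in advance to all potential customers. Let $\sigma\ge x$ be the index of the customer who would make purchase number $x$, with $\sigma=y$ when $x=y$. Then $\{X^y\ge x\}=\{\xi\ge\sigma\}$.

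Suppose that the demand odds from $x$ onward lie in $[o_-,o_+]$. Given $\sigma$ and $\xi\ge\sigma$, the remaining demand is stochastically between geometric variables with means $o_-$ and $o_+$. The probability of no further purchase therefore lies between $1/(1+po_+)$ and $1/(1+po_-)$. Averaging over $\sigma$, the sales odds at $x$ lie in $[po_-,po_+]$.

It follows that the sales odds in the two instances both equal $\mu$ for $x<\min(y,y_0)$. They both equal $p_1\mu=p_2\mu'$ for $x\ge\max(y,y')$. At most $|y-y_0|+w-1$ values of $x$ remain. At each of them, both hazard rates are of order $1/n$ and their ratio is $1+O(\varepsilon)$.

The Kullback–Leibler divergence of the sales laws is the sum over $x$ of $\Pr_1(X^y\ge x)$ times the Bernoulli divergence of the two hazard rates. Each nonzero term is $O(\varepsilon^2/n)$. This proves (3). □

**Proof of Proposition 4.** Put $\varepsilon=A\sqrt{R/(nT)}$, and choose $\eta_2$ so that $\varepsilon\le\varepsilon_0$. Apply Proposition 3 with $p_1=1/2$, $p_2=1/2+\varepsilon$, and $w=1$. Let $V=E_1\sum_t|y_t-y_0|$ and $\mathcal E_t=\{y_t\ge y_0-\eta n\varepsilon\}$.

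For small $\eta$, (2) gives $\gamma_2(y_t-1)\gtrsim\varepsilon$ on $\mathcal E_t$. Lemma 1(b) then gives $\Delta_2(y_t)\gtrsim n\varepsilon^2$ on that event. Since the regret in instance 2 is at most $R$, for large $A$ the average of $\Pr_2(\mathcal E_t)$ over $t$ is at most $1/4$.

By (3) and Lemma 2, either $V\gtrsim n/\varepsilon^2$, or the average of $\Pr_1(\mathcal E_t)$ is at most $3/4$. In the latter case $V\ge\eta n\varepsilon T/4$. Theorem 1 gives $R\gtrsim nT^{1/3}$, so $\varepsilon^3T\gtrsim1$. Thus, in both cases, $V\gtrsim n/\varepsilon^2\asymp n^2T/R$. □

**Proof of Proposition 5.** Apply Proposition 3 with $\varepsilon=\varepsilon_0$, $p_1=1/2-\varepsilon_0$, $p_2=1/2+\varepsilon_0$, and $w=1$. Give instance 1 prior probability $\pi$, and let $D_\pi(y)$ be the prior mean of $G(y+1)-G(y)$. This function is strictly increasing in $y$.

We have $-\gamma_1(y_0-1)\asymp1\asymp\gamma_2(y_0-1)$. Hence $D_{\pi_0}(y_0-1)=0$ for some $\pi_0$ bounded away from zero and one. For $\pi$ slightly above $\pi_0$, we obtain $D_\pi(y_0-1)<0<D_\pi(y_0)$, so $y_0$ is the unique myopic level.

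By (3), sales at $y_0$ have the same law in both instances. The posterior therefore never changes, and the myopic policy stocks $y_0$ forever. By (5), its expected regret is at least $(1-\pi)T\Delta_2(y_0)\gtrsim nT$. The Bayesian optimal policy does at least as well as the policy of Theorem 1. □

## References

Besbes, O., J. M. Chaneton, C. C. Moallemi. 2022. The exploration-exploitation trade-off in the newsvendor problem. *Stochastic Systems* **12**(4) 319–339.

Besbes, O., A. Muharremoglu. 2013. On implications of demand censoring in the newsvendor problem. *Management Sci.* **59**(6) 1407–1424.

Broder, J., P. Rusmevichientong. 2012. Dynamic pricing under a general parametric choice model. *Oper. Res.* **60**(4) 965–980.

Chen, B., X. Chao. 2020. Dynamic inventory control with stockout substitution and demand learning. *Management Sci.* **66**(11) 5108–5127.

Chen, L., E. L. Plambeck. 2008. Dynamic inventory management with learning about the demand distribution and substitution probability. *Manufacturing Service Oper. Management* **10**(2) 236–256.

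Ding, X., M. L. Puterman, A. Bisi. 2002. The censored newsvendor and the optimal acquisition of information. *Oper. Res.* **50**(3) 517–527.

Even-Dar, E., S. Mannor, Y. Mansour. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Machine Learning Res.* **7** 1079–1105.

Foster, D. J., S. M. Kakade, J. Qian, A. Rakhlin. 2021. The statistical complexity of interactive decision making. arXiv:2112.13487.

Gao, X., H. Zhang. 2022. An efficient learning framework for multiproduct inventory systems with customer choices. *Production Oper. Management* **31**(6) 2492–2516.

Gill, R. D., B. Y. Levit. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Harpaz, G., W. Y. Lee, R. L. Winkler. 1982. Learning, experimentation, and the optimal output decisions of a competitive firm. *Management Sci.* **28**(6) 589–603.

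Harrison, J. M., N. B. Keskin, A. Zeevi. 2012. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Sci.* **58**(3) 570–586.

Huh, W. T., P. Rusmevichientong. 2009. A nonparametric asymptotic analysis of inventory planning with censored demand. *Math. Oper. Res.* **34**(1) 103–123.

Lariviere, M. A., E. L. Porteus. 1999. Stalking information: Bayesian inventory management with unobserved lost sales. *Management Sci.* **45**(3) 346–363.

Lim, A. E. B., Z.-X. Wei, H. Zhang. 2024. Partial backorder inventory system: Asymptotic optimality and demand learning. arXiv:2404.00046.

Luo, Z., P. Guo, Y. Wang. 2023. Manage inventories with learning on demands and buy-up substitution probability. *Manufacturing Service Oper. Management* **25**(2) 563–580.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**(3) 1269–1283.

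McCrary, J. 2008. Manipulation of the running variable in the regression discontinuity design: A density test. *J. Econometrics* **142**(2) 698–714.

Netessine, S., N. Rudi. 2003. Centralized and competitive inventory models with demand substitution. *Oper. Res.* **51**(2) 329–335.

Wang, C., H. Jiang, N. Chen. 2026. Demand estimation with unobserved stockout substitution: Exact likelihood maximization. arXiv:2610.34547.
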